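# A Short Analysis of a Single-Loop Gradient Estimator: First and Second Order Optimality from One Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

SLEDGE, due to Oko, Akiyama, Murata and Suzuki, finds stationary points of a nonconvex finite sum with high probability, at nearly optimal cost and without periodic full gradients. Its original analysis must control weights that depend on future minibatches. We give a short, self-contained proof in which these weights never appear. The error of the estimator obeys a one-step linear recursion, so the whole error trajectory is the value of a single vector martingale. One concentration bound and an induction then prove the main theorem, for every minibatch size and both initializations. The bound has fewer logarithmic factors and does not depend on the dimension. With exponential weights, the same estimate also gives second-order optimality and exponential convergence under the PL condition.

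## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}\tag{1}$$

with smooth, possibly nonconvex components. A point $x$ is an $\varepsilon$-first-order stationary point if $\|\nabla f(x)\|\le\varepsilon$. It is an $(\varepsilon,\delta)$-second-order stationary point (SOSP) if also $\lambda_{\min}(\nabla^2f(x))\ge-\delta$.

The main theorem of Oko et al. (2022) is the first-order guarantee for SLEDGE. It holds with probability $1-\nu$ at a cost polylogarithmic in $1/\nu$. Our purpose is to prove it simply.

### 1.1 Variance reduction

SLEDGE combines the gradient table of SAGA (Defazio et al. 2014) with the gradient differences of SARAH (Nguyen et al. 2017). It was later published under the name SILVER (Oko et al. 2024). Our comparisons refer to the 2022 text.

The original proof expands the error at time $t$ over past steps $s$. Step $s$ is weighted by the number of indices not drawn between $s$ and $t$. This weight depends on the future of $s$, so the expansion is not a martingale. The proof therefore splits the error among three auxiliary lemmas. It derives a vector Bernstein inequality without replacement from the matrix Freedman inequality, uses an Azuma inequality with exceptional events, and concentrates the weights along a reversed filtration.

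Shorter arguments are known for related statements.

- **Bounds in expectation.** These follow from Lyapunov functions that track both the error of the estimator and the errors of the table entries. See ZeroSARAH (Li, Hanzely and Richtárik 2021) and SILAGE (Sokolov, Condat and Richtárik 2026), which contains SILVER with minibatch size one. Markov's inequality then costs a factor $1/\nu$. Independent restarts avoid this factor but change the algorithm.
- **Bounded staleness.** Zhu, Heath and Mitra (2026) analyze SAG and SAGA with high probability by bounding the age of the table entries. This gives a step size of order $1/n$, whereas order $1/\sqrt n$ is needed here.
- **Martingale bounds.** Zhong, Li and Lahiri (2024) and Luo et al. (2026) use dimension-free inequalities for recursive estimators without a table. The latter work assumes bounded updates.

| Analysis | Method | Guarantee | Control of the error |
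|---|---|---|---|
| Oko et al. (2022) | SLEDGE | high probability | at each time, by forward and reversed martingales |
| Sokolov et al. (2026) | SILAGE | expectation | Lyapunov function |
| Zhu et al. (2026) | SAG, SAGA | high probability | bounded delays |
| This paper | SLEDGE | high probability | summed over time, by one martingale |

### 1.2 Our contributions

(i) We prove the main theorem (Theorem 1) under its original assumptions. The entire proof consists of the identities (3) and (4) and Appendices A and B.1. Beyond Jensen's inequality and the union bound, the only probabilistic result it quotes is Ville's maximal inequality.

(ii) The bound on the summed error carries three logarithmic factors instead of nine, and none involves $d$.

(iii) A weighted form of the same bound proves the other two guarantees for SLEDGE (Theorems 2 and 3). We do not treat the federated extension.

Most ingredients are known. The one-step view of the error comes from the analyses in expectation cited above, and the staleness bound is already in Oko et al. (2022). The concentration bound combines the methods of Pinelis (1994) and Hoeffding (1963). Induction against a deterministic budget is used, for example, by Sadiev et al. (2023). The simplification comes from concentrating the whole trajectory of the one-step recursion at once, after which the triangle inequality suffices for the table entries.

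## 2 Preliminaries

The assumptions are those of Oko et al. (2022).

**Assumption 1 (Gradient Lipschitzness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Finite infimum).** $f^*:=\inf f>-\infty$. We put $\Delta:=f(x^0)-f^*$.

**Assumption 3 (Initial gradients; Option I only).** $\|\nabla f_i(x^0)-\nabla f(x^0)\|\le\sigma_c$ for every $i$.

**Assumption 4 (Hessian Lipschitzness).** Every $\nabla^2f_i$ is $\rho$-Lipschitz.

**Assumption 5 (Hessian-heterogeneity).** $\|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le\zeta$ for all $i,j,x$.

**Assumption 6 (PL condition).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

We may assume $\zeta\le2L$. Put $h_i:=f_i-f$, so that $\|\nabla^2h_i\|\le\zeta$. Let $\sigma:=\sigma_c$ for Option I and $\sigma:=0$ for Option II.

The minibatches $I^0,I^1,\dots$ are independent uniform $b$-element subsets of $[n]$, and $p:=b/n$. A *table* is a family $z=(z_1,\dots,z_n)$ of vectors in a Euclidean space. We write

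$$\bar z:=\frac1n\sum_{i=1}^nz_i,\qquad z_I:=\frac1b\sum_{i\in I}z_i,\qquad |z|:=\max_i\|z_i\|.$$

A table is *centered* if $\bar z=0$. A sequence $(z^t)$ is *predictable* if $z^t$ is determined by $I^0,\dots,I^{t-1}$ and by the injected noise, which is independent of the minibatches.

For a horizon $T$ and $\nu\in(0,1)$, we use the parameters

$$\ell\ge\log\frac{4nT}{\nu},\qquad m:=\lceil\ell/p\rceil,\qquad C:=128\ell^3,\qquad\kappa:=\frac{Cn}{b^2}.\tag{2}$$

In each theorem $T$ grows only polynomially in $\ell$. Hence (2) is satisfied by an $\ell$ that is logarithmic in $1/\nu$ and the problem parameters. The notation $\tilde O$ hides powers of such logarithms. As in the original analysis, the algorithm *finds* a point if that point is one of its iterates.

## 3 The Method: SLEDGE

> **Algorithm 1** (Oko et al. 2022).
>
> Option I: set $y_i^0=\frac1b\sum_{j\in I^0}\nabla f_j(x^0)$ for all $i$.
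>
> Option II: set $y_i^0=\nabla f_i(x^0)$ for all $i$.
>
> For $t=1,\dots,T$, draw $\xi^t$ uniformly from the ball of radius $r$ about $0$, and set
> $$x^t=x^{t-1}-\eta\bar y^{t-1}+\xi^t,$$
> $$y_i^t=\begin{cases}\nabla f_i(x^t)&(i\in I^t),\\ y_i^{t-1}+\frac1b\sum_{j\in I^t}\big(\nabla f_j(x^t)-\nabla f_j(x^{t-1})\big)&(i\notin I^t).\end{cases}$$

### 3.1 Description of the error

Let $e_i^t:=y_i^t-\nabla f_i(x^t)$, so that $\bar e^t$ is the error of the gradient estimator. Put

$$u_i^t:=\nabla h_i(x^t)-\nabla h_i(x^{t-1})\qquad(t\ge1),$$

with $u_i^0:=\nabla h_i(x^0)$ for Option I and $u_i^0:=0$ for Option II. These tables are centered and predictable. They satisfy $|u^0|\le\sigma$ and $|u^t|\le\zeta\|x^t-x^{t-1}\|$. With $e^{-1}:=0$, the update becomes

$$e_i^t=\begin{cases}e_i^{t-1}+u^t_{I^t}-u_i^t&(i\notin I^t),\\0&(i\in I^t),\end{cases}\tag{3}$$

except that at $t=0$ the first line applies to every $i$.

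Now average over $i$. Applying the first line to all entries would give the mean $\bar e^{t-1}+u^t_{I^t}$. The $b$ entries that are reset instead would have had the mean $e^{t-1}_{I^t}$. Therefore $\bar e^t=\bar e^{t-1}+u^t_{I^t}-p\,e^{t-1}_{I^t}$, that is,

$$\bar e^t=(1-p)\,\bar e^{t-1}+z^t_{I^t},\qquad z_i^t:=u_i^t-p\,(e_i^{t-1}-\bar e^{t-1}).\tag{4}$$

This also holds at $t=0$, with or without the reset. The coefficient $1-p$ is deterministic, and the tables $z^t$ are centered and predictable. The individual errors enter $z^t$ only with the factor $p$, which offsets their lifetime of about $1/p$ steps. This leads to our key estimate.

**Lemma 1.** *Let $(u^t)$ be any predictable centered tables, and let $(e^t)$ follow (3), with or without the reset at $t=0$. Fix $A\ge0$. With probability at least $1-\nu$, for all $t<T$,*

$$\sum_{s=0}^t|u^s|^2\le A\quad\Longrightarrow\quad\sum_{s=0}^t\|\bar e^s\|^2\le\kappa A.$$

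### 3.2 Convergence guarantee

The following is the main theorem of Oko et al. (2022), with explicit constants.

**Theorem 1.** *Suppose Assumptions 1, 2 and 5 hold, and Assumption 3 for Option I. Let $1\le b\le n$ and*

$$\eta\le\frac1{2L}\wedge\frac{b}{4\zeta\sqrt{Cn}},\qquad r\le\frac{\eta\varepsilon}2,\qquad T=1+\Big\lfloor\frac{8(\Delta/\eta+\kappa\sigma^2)}{\varepsilon^2}\Big\rfloor.$$

*With probability at least $1-\nu$, we have $\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\le\varepsilon^2$. For the largest allowed $\eta$, Algorithm 1 thus finds an $\varepsilon$-first-order stationary point with the following number of stochastic gradients:*

$$\tilde O\Big(\frac{\Delta(\zeta\sqrt n\vee Lb)+\frac nb\sigma_c^2}{\varepsilon^2}\Big)\ \ \text{(Option I)},\qquad\tilde O\Big(n+\frac{\Delta(\zeta\sqrt n\vee Lb)}{\varepsilon^2}\Big)\ \ \text{(Option II)}.$$

**Finding second-order stationary points.** The recursion (3) is linear, so Lemma 1 also applies to the difference of two coupled runs. We assume $\delta\le L$, since otherwise every point satisfies the Hessian condition. Put

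$$\eta=\frac1{8L\sqrt C},\qquad N=\Big\lceil\frac\ell{\eta\delta}\Big\rceil,\qquad R=\frac{\delta}{80\ell\sqrt C\rho},\qquad\varepsilon_0=\frac16\Big(\varepsilon\wedge\frac R{2\eta N}\Big).\tag{5}$$

**Theorem 2.** *Add Assumption 4 to the assumptions of Theorem 1, and let $\nu\le1/4$. Use (5), and take $T$ from Theorem 1 with $\varepsilon_0$ in place of $\varepsilon$. Suppose*

$$b\ge\sqrt n\vee\frac{48^2C\ell^3\zeta^2}{\delta^2},\qquad2^{5-\ell}R\sqrt d<r\le\frac{\eta\varepsilon_0}2.$$

*With probability at least $1-2\nu$, Algorithm 1 finds an $(\varepsilon,\delta)$-SOSP using*

$$\tilde O\Big((L\Delta+\sigma^2)\Big(\frac1{\varepsilon^2}+\frac{\rho^2}{\delta^4}\Big)b\Big)$$

*stochastic gradients, plus $n$ for Option II.*

The range for $r$ is nonempty for a logarithmic $\ell$, which now includes $\log d$. The original statement lists only $r\lesssim\varepsilon/L$. Its proof also needs $r>0$, with $\log(1/r)$ among the hidden factors, and $r/\eta\lesssim\delta^2/\rho$ to absorb the noise term. We have made both conditions explicit.

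**Exponential convergence under the PL condition.** Repeating the proof of Theorem 1 with growing weights gives the following.

**Theorem 3.** *Add Assumption 6 to the assumptions of Theorem 1, and let*

$$\eta=\frac1{2L}\wedge\frac b{10\zeta\sqrt{Cn}}\wedge\frac1{2\mu m},\qquad r\le\eta\sqrt{\frac{\varepsilon\mu}3},\qquad T=\Big\lceil\frac1{\eta\mu}\log\Big(3+\frac{3(\Delta+8\eta\kappa\sigma^2)}\varepsilon\Big)\Big\rceil.$$

*With probability at least $1-\nu$, we have $f(x^T)-f^*\le\varepsilon$. The number of stochastic gradients is*

$$\tilde O\Big(\Big(\frac{Lb}\mu\vee\frac{\zeta\sqrt n}\mu\vee n\Big)\log\Big(2+\frac{\Delta+\sigma^2}\varepsilon\Big)\Big),$$

*where the hidden factor is $O(\ell^{3/2}\log(2+C/\mu))$ and $\ell$ depends on $1/\varepsilon$ only doubly logarithmically.*

## 4 Conclusion

A descent argument needs only the sum of the squared errors of the gradient estimator. For SLEDGE, this sum is at most the squared norm of one martingale. Bounding that norm directly removes the dependence on future minibatches and yields all three finite-sum guarantees.

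## A Tools

Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches a level $a>0$ with probability at most $1/a$. We use it to prove a minibatch form of the inequality of Pinelis (1994).

**Proposition 1.** *Let $(Z^t)$ be predictable centered tables in a Euclidean space, and let $M_t:=\sum_{s\le t}Z^s_{I^s}$. Fix $V\ge0$. With probability at least $1-2\exp(-\ell)$, for all $t$,*

$$\sum_{s\le t}|Z^s|^2\le V\quad\Longrightarrow\quad\|M_t\|^2\le\frac{2\ell V}b.$$

*Proof.* Let $y$ be fixed, and let $X$ have mean zero with $\|X\|\le a$. Then $\|y+X\|^2\le\|y\|^2+a^2+2\langle y,X\rangle$. The right side lies between $(\|y\|-a)^2$ and $(\|y\|+a)^2$, and its mean is their midpoint. The function $\cosh\sqrt s=\sum_ks^k/(2k)!$ is increasing and convex on $[0,\infty)$. Bounding it by its chord gives

$$\mathbb E\cosh\|y+X\|\le\tfrac12\cosh(\|y\|-a)+\tfrac12\cosh(\|y\|+a)=\cosh\|y\|\cosh a.\tag{6}$$

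To pass to minibatches we use the comparison of Hoeffding (1963). Draw $j_1,\dots,j_b$ independently and uniformly from $[n]$, and extend the set of drawn indices uniformly to a $b$-element set $I$. By symmetry, $I$ is uniform, and given $I$ each $j_k$ is uniform on $I$. Thus $Z_I=\mathbb E[\frac1b\sum_kZ_{j_k}\mid I]$ for a fixed centered table $Z$. Jensen's inequality, $b$ applications of (6), and $\cosh a\le\exp(a^2/2)$ give

$$\mathbb E\cosh\|y+\lambda Z_I\|\le\cosh\|y\|\,\exp\Big(\frac{\lambda^2|Z|^2}{2b}\Big).$$

Hence $\cosh(\lambda\|M_t\|)\exp\big(-\frac{\lambda^2}{2b}\sum_{s\le t}|Z^s|^2\big)$ is a nonnegative supermartingale, equal to $1$ at $t=-1$. With probability at least $1-2\exp(-\ell)$ it stays below $\exp(\ell)/2$. On this event the premise implies $\lambda\|M_t\|\le\ell+\lambda^2V/(2b)$. Take $\lambda=\sqrt{2\ell b/V}$. The case $V=0$ is trivial. ∎

## B Proofs for SLEDGE

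### B.1 Finding first-order stationary points (proof of Theorem 1)

*Proof of Lemma 1.* A given index is missed by $m$ given minibatches with probability $(1-p)^m\le\exp(-\ell)$. So, with probability at least $1-nT\exp(-\ell)$, every index occurs in every window of $m$ consecutive minibatches among $I^1,\dots,I^{T-1}$.

On this event, (3) shows that $e_i^{t-1}$ is a sum of terms $u^s_{I^s}-u_i^s$ over some $s\in[t-m,t-1]$. With $u^s:=0$ for $s<0$, it follows that

$$|z^t|\le|u^t|+2p|e^{t-1}|\le|u^t|+4p\sum_{k=1}^m|u^{t-k}|.\tag{7}$$

Since $1+4pm\le4\ell+5\le8\ell$, Minkowski's inequality gives

$$\sum_{s\le t}|z^s|^2\le64\ell^2\sum_{s\le t}|u^s|^2\qquad(t<T).\tag{8}$$

Next, define tables $Z^s$ in $(\mathbb R^d)^T$, with blocks numbered $0,\dots,T-1$, by

$$Z_i^s:=\big(\underbrace{0,\dots,0}_{s\text{ blocks}},\ z_i^s,\ (1-p)z_i^s,\ (1-p)^2z_i^s,\ \dots\big).$$

They are predictable and centered, and $|Z^s|^2\le|z^s|^2/p$. By (4), the blocks $0,\dots,t$ of $M_t=\sum_{s\le t}Z^s_{I^s}$ are exactly $\bar e^0,\dots,\bar e^t$.

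Apply Proposition 1 with $V=64\ell^2A/p$, and intersect its event with the one above. The total failure probability is at most $(nT+2)\exp(-\ell)\le\nu$. On the intersection, whenever $\sum_{s\le t}|u^s|^2\le A$, inequality (8) gives $\sum_{s\le t}|Z^s|^2\le V$. Therefore

$$\sum_{s\le t}\|\bar e^s\|^2\le\|M_t\|^2\le\frac{2\ell V}b=\kappa A.\qquad∎$$

*Proof of Theorem 1.* We start from the usual descent inequality (Li, Bao, Zhang and Richtárik 2021). Write $x^{t+1}=x^t-\eta g$, where $g=\nabla f(x^t)+\bar e^t-\xi^{t+1}/\eta$. Smoothness and $\eta L\le1/2$ give

$$\tfrac2\eta\big(f(x^{t+1})-f(x^t)\big)\le-2\langle\nabla f(x^t),g\rangle+\tfrac12\|g\|^2=\|g-\nabla f(x^t)\|^2-\|\nabla f(x^t)\|^2-\tfrac12\|g\|^2.$$

With $c_t:=\|\nabla f(x^t)\|^2+\frac1{2\eta^2}\|x^{t+1}-x^t\|^2$, this yields

$$\tfrac2\eta\big(f(x^{t+1})-f(x^t)\big)+c_t\le2\|\bar e^t\|^2+\frac{2r^2}{\eta^2}.\tag{9}$$

Work on the event of Lemma 1 with $A=\sigma^2+2\eta^2\zeta^2T\varepsilon^2$. We show by induction that

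$$\Psi_t:=\tfrac2\eta\big(f(x^t)-f^*\big)+\sum_{s<t}c_s\le T\varepsilon^2\qquad(0\le t\le T).\tag{10}$$

First, $\Psi_0=2\Delta/\eta\le T\varepsilon^2$. If (10) holds at some $t<T$, then $\sum_{s\le t}|u^s|^2\le\sigma^2+2\eta^2\zeta^2\Psi_t\le A$. Summing (9) and applying Lemma 1, we obtain

$$\Psi_{t+1}\le\frac{2\Delta}\eta+2\kappa A+\frac{T\varepsilon^2}2=2\Big(\frac\Delta\eta+\kappa\sigma^2\Big)+4\kappa\eta^2\zeta^2\,T\varepsilon^2+\frac{T\varepsilon^2}2\le\Big(\frac14+\frac14+\frac12\Big)T\varepsilon^2.$$

This proves (10), and the case $t=T$ gives $\sum_{t<T}\|\nabla f(x^t)\|^2\le T\varepsilon^2$.

Computing $x^0,\dots,x^{T-1}$ takes at most $2b(T-1)$ gradients, plus $n$ for Option II. For the largest allowed $\eta$,

$$2b(T-1)\le\frac{16}{\varepsilon^2}\Big(\Delta\big(2Lb\vee4\zeta\sqrt{Cn}\big)+\frac{Cn}b\sigma^2\Big).\qquad∎$$

The main theorem is now proved. The rest of the paper concerns extensions.

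**Remark 1.** The appendix of Oko et al. (2022) also tracks a finer initial condition: $\frac1n\sum_i\|u_i^0\|^2\le\varsigma^2$ and $|u^0|\le G$. Up to constants, the proof above then holds with $\sigma^2=\varsigma^2+G^2/b$.

Indeed, by linearity $u^0$ contributes $\iota^t=\frac1n\sum_{i\in S^t}(u^0_{I^0}-u_i^0)$ to $\bar e^t$, where $S^t=[n]\setminus(I^1\cup\dots\cup I^t)$. This set is uniform given its size. On the event used for (7), it is empty for $t\ge m$. For a uniform $k$-element set $S$ and $\lambda=\frac12(k\varsigma^2+G^2)^{-1/2}$, Hoeffding's comparison, symmetrization and (6) give

$$\mathbb E\cosh\Big(\lambda\Big\|\sum_{i\in S}u_i^0\Big\|\Big)\le\Big(\frac1n\sum_i\cosh(2\lambda\|u_i^0\|)\Big)^k\le(1+4\lambda^2\varsigma^2)^k\le3.$$

Markov's inequality for $I^0$ and each $S^t$ now gives $\sum_{t<T}\|\iota^t\|^2=O(m\ell^2\sigma^2/b)=O(\kappa\sigma^2)$ with probability $1-O(\nu)$. Lemma 1, with $u^0$ replaced by $0$, bounds the rest of the error.

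### B.2 Finding second-order stationary points (proof of Theorem 2)

We first insert weights into Lemma 1.

**Lemma 2.** *In the setting of Lemma 1, let $\theta>0$ satisfy $\theta^m\le2$, and let $T'\le T$. With probability at least $1-\nu$, for all $t<T'$,*

$$\sum_{s\le t}\theta^{2s}|u^s|^2\le A\quad\Longrightarrow\quad\sum_{s\le t}\theta^{2s}\|\bar e^s\|^2\le\frac{4C}b\Big(\frac nb\wedge T'\Big)A.$$

*Proof.* Multiply (7) by $\theta^t$ and use $\theta^k\le2$ for $k\le m$. This gives $\sum_{s\le t}\theta^{2s}|z^s|^2\le256\ell^2\sum_{s\le t}\theta^{2s}|u^s|^2$.

Keep only the blocks $j<T'$ of $Z^s$, and multiply block $j$ by $\theta^j$. Block $j\le t$ of $M_t$ is then $\theta^j\bar e^j$. Since $\theta^2\le4^{1/m}\le\exp(p)$, we have $\theta^2(1-p)^2\le1-p$. Hence $|Z^s|^2\le(p^{-1}\wedge T')\,\theta^{2s}|z^s|^2$. Apply Proposition 1 with $V=256\ell^2(p^{-1}\wedge T')A$. ∎

The next lemma uses the coupling idea of Jin et al. (2017), in the reflected form found in Jin et al. (2019) and Murata and Suzuki (2022).

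**Lemma 3.** *In the setting of Theorem 2, let $\tau+N\le T$ and condition on the run through step $\tau$. If $\lambda_{\min}(\nabla^2f(x^\tau))\le-\delta$, then with probability at least $1/4$,*

$$\sum_{t=\tau+1}^{\tau+N}\|x^t-x^{t-1}\|^2>\frac{R^2}N.$$

*Proof.* Shift time so that $\tau=-1$. Let $H=\nabla^2f(x^{-1})$, with smallest eigenvalue $-\gamma$ and a corresponding unit eigenvector $v$. Put

$$\theta=(1+\eta\gamma)^{-1},\qquad T'=\lceil\ell/(\eta\gamma)\rceil\le N.$$

Then $\eta\gamma\le1/2$ and $\eta\gamma T'\le2\ell$.

Define a second run, marked by tildes, by replacing $\xi^0$ with $\xi^0-2\langle\xi^0,v\rangle v$ and keeping all other randomness. The two runs have the same law. Call a run *slow* if it violates the conclusion. It suffices to show that both runs are slow with probability at most $1/2$.

Let $w^t=x^t-\tilde x^t$ and $\omega=\|w^0\|=2|\langle\xi^0,v\rangle|$. The density of $\langle\xi^0,v\rangle$ is at most $\frac{\Gamma(d/2+1)}{r\sqrt\pi\,\Gamma((d+1)/2)}\le\frac{\sqrt d}r$. Thus $\omega\ge r/(4\sqrt d)$ with probability at least $3/4$.

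The tables $e^t-\tilde e^t$ follow (3) with input $u^t-\tilde u^t$. Denote their means by $g^t$. Given $\xi^0$, apply Lemma 2 to them with

$$\sqrt A=(3\zeta\sqrt\ell+4\rho R)\,\omega.$$

With probability at least $1/2$, both its conclusion and the lower bound on $\omega$ hold. Suppose that on this event both runs are slow. We derive a contradiction.

By Cauchy–Schwarz, both runs stay within distance $R$ of $x^{-1}$ for $t<N$. Hence, for $0\le t<N$,

$$w^{t+1}=(\mathrm{Id}-\eta H)w^t-\eta q^t,\qquad\|q^t\|\le\rho R\|w^t\|+\|g^t\|.$$

Put $P=\theta(\mathrm{Id}-\eta H)$, $Q^0=w^0$ and $Q^{s+1}=-\eta\theta^{s+1}q^s$. Then $0\preceq P\preceq\mathrm{Id}$, $Pw^0=w^0$, and

$$\theta^tw^t=\sum_{s=0}^tP^{t-s}Q^s.\tag{11}$$

We claim that $\sum_{s=1}^t\|Q^s\|\le\omega/2$ for all $t<T'$. This is trivial for $t=0$. Assume it for $t$. Then (11) gives

$$\omega/2\le\theta^s\|w^s\|\le2\omega\qquad(0\le s\le t).\tag{12}$$

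*The increments.* By (11), each $Q=Q^j$ contributes the terms $Q,\ (P-\theta)Q,\ (P-\theta)PQ,\dots$ to the sequence $\theta^s(w^s-w^{s-1})$, starting at $s=j$. For an eigenvalue $\beta\in[0,1]$ of $P$, the sum $\sum_{k<T'}(\beta-\theta)^2\beta^{2k}$ is at most $1$ if $\beta\le\theta$, and at most $T'(\eta\gamma)^2\le\ell$ otherwise. So the contributed sequence has Euclidean norm at most $2\sqrt\ell\,\|Q\|$. Summing over $j\le t$ gives

$$\Big(\sum_{s\le t}\theta^{2s}\|w^s-w^{s-1}\|^2\Big)^{1/2}\le3\sqrt\ell\,\omega.\tag{13}$$

*The input.* Let $B_i^s=\int_0^1\nabla^2h_i(\tilde x^s+aw^s)\,da$. Then $u_i^s-\tilde u_i^s=B_i^sw^s-B_i^{s-1}w^{s-1}$. Since $\|\nabla^2h_i\|\le\zeta$ and $\nabla^2h_i$ is $2\rho$-Lipschitz,

$$|u^s-\tilde u^s|\le\zeta\|w^s-w^{s-1}\|+\rho\big(\|x^s-x^{s-1}\|+\|\tilde x^s-\tilde x^{s-1}\|\big)\|w^{s-1}\|.$$

By (12), (13) and slowness, $\sum_{s\le t}\theta^{2s}|u^s-\tilde u^s|^2\le A$.

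*The induction step.* Lemma 2 and Cauchy–Schwarz give $\sum_{s\le t}\theta^s\|g^s\|\le2T'\sqrt{CA/b}$. By the choice of $R$ and $b$,

$$\sum_{s=1}^{t+1}\|Q^s\|\le\eta T'\Big(2\rho R\omega+2\sqrt{CA/b}\Big)\le\frac{2\ell}\delta\Big(10\sqrt C\rho R+6\zeta\sqrt{C\ell/b}\Big)\omega\le\frac\omega2.$$

The claim follows, so (12) holds at $s=T'-1$. Using $1+\eta\gamma\ge2^{\eta\gamma}$, we obtain

$$\|w^{T'-1}\|\ge2^{\ell-2}\omega\ge2^{\ell-4}r/\sqrt d>2R.$$

This is impossible, since both runs are within distance $R$ of $x^{-1}$. ∎

*Proof of Theorem 2.* Since $b\ge\sqrt n$ and $\zeta\le2L$, Theorem 1 applies with accuracy $\varepsilon_0$. Thus (10) holds with $\varepsilon_0$ in place of $\varepsilon$, with probability at least $1-\nu$. The stated cost follows from $\kappa\le C$ and $\ell/\delta\le\eta N\le2\ell/\delta$.

Suppose first that $T\ge66N\ell$. Divide time into $J=\lfloor T/(2N)\rfloor\ge32\ell$ phases of $2N$ steps. Call a phase *good* if it contains an SOSP or its $c_t$ sum to at least $36N\varepsilon_0^2$.

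Given the past, each phase is good with probability at least $1/4$. Indeed, if its first $N$ iterates all have gradient norm above $\varepsilon$, it is good. Otherwise, consider its first iterate with gradient norm at most $\varepsilon$. Either this is an SOSP, or Lemma 3 gives $\sum c_t\ge R^2/(2\eta^2N)\ge36N\varepsilon_0^2$ with conditional probability at least $1/4$.

By the scalar Azuma–Hoeffding inequality, $J$ adapted indicators with conditional means at least $1/4$ sum to less than $J/8$ with probability at most $\exp(-J/32)\le\nu$. Outside this event, the absence of an SOSP would give

$$\sum_{t<T}c_t\ge\frac J8\cdot36N\varepsilon_0^2\ge\frac{36}{32}\,T\varepsilon_0^2,$$

which contradicts (10).

Now suppose that $T<66N\ell$. Then (10) gives $f(x^t)-f^*\le\eta T\varepsilon_0^2/2\le\delta R^2/4<2\delta^3/(3\rho^2)$ for every $t\le T$. At a point with $\lambda_{\min}(\nabla^2f)\le-\delta$, a step of length $a=2\delta/\rho$ along a suitably signed eigenvector lowers $f$ by at least $\delta a^2/2-\rho a^3/6=2\delta^3/(3\rho^2)$. So no iterate is such a point, and the stationary point given by Theorem 1 is an SOSP. ∎

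### B.3 Convergence under the PL condition (proof of Theorem 3)

Let $F_t=f(x^t)-f^*$ and $\theta=(1-\eta\mu)^{-1/2}$. Since $(1-\eta\mu)^m\ge1-m\eta\mu\ge1/2$, we have $\theta^{2m}\le2$. By (9) and Assumption 6,

$$F_{t+1}+\frac1{4\eta}\|x^{t+1}-x^t\|^2\le\theta^{-2}F_t+\eta\|\bar e^t\|^2+\frac{\eta\mu\varepsilon}3.\tag{14}$$

Put $D=\theta^{2T}\varepsilon$. The choice of $T$ gives $D\ge3(\Delta+8\eta\kappa\sigma^2)$. Work on the event of Lemma 2 with $T'=T$ and $A=\sigma^2+4\eta\zeta^2D$. We show by induction that

$$\Phi_t:=\theta^{2t}F_t+\frac1{4\eta}\sum_{s=1}^t\theta^{2s}\|x^s-x^{s-1}\|^2\le D\qquad(0\le t\le T).$$

First, $\Phi_0=\Delta\le D$. If $\Phi_t\le D$ for some $t<T$, then $\sum_{s\le t}\theta^{2s}|u^s|^2\le A$, and so $\sum_{s\le t}\theta^{2s}\|\bar e^s\|^2\le4\kappa A$. Multiply (14) at step $s$ by $\theta^{2s+2}$ and sum over $s\le t$. Using $\theta^2\le2$ and $\sum_{s=1}^T\theta^{2s}\le\theta^{2T}/(\eta\mu)$, we get

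$$\Phi_{t+1}\le\Delta+8\eta\kappa A+\frac D3=(\Delta+8\eta\kappa\sigma^2)+32\kappa\eta^2\zeta^2D+\frac D3\le D.$$

At $t=T$ this gives $F_T\le\varepsilon$.

The run uses at most $n+2bT$ gradients. The stated cost follows from $b/(\eta\mu)=O(\ell^{3/2})\big(\frac{Lb}\mu\vee\frac{\zeta\sqrt n}\mu\vee n\big)$ and $\eta\kappa\le C/\mu$. ∎
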